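\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\I}{\mathcal I}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[Exact control with one scalar input]{Exact control of the Kawahara equation on the half-line: one scalar input, oscillating profiles and decaying data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear Kawahara equation on the right half-line with a force $f(t)g(x)$, where the profile $g$ is fixed and the scalar $f$ is the only control. For each $T>0$ we construct a profile for which continuous controls steer, exactly and in time $T$, every small exponentially decaying $L^2$ state to every small exponentially decaying state of a Sobolev class $H^s_0$ of high order. We then allow $f$ to be the derivative of a continuous function. For generic profiles in an open set, exact controllability then holds in any time, for exponentially decaying data of any size with targets in $H^5\cap H^2_0$. The same control also enforces any finite number of compatible integral overdetermination conditions whose weights are independent and orthogonal to $g$. With such profiles and controls one can instead prescribe the whole density $u^2(t,x)$, subject to a strict subsolution inequality. These results address two questions of Capistrano-Filho, de Sousa and Gallego. We also show that some decay of the data is needed, and that the large-data theorem is false for integrable controls.
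\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model under consideration}
The Kawahara equation \cite{Kaw} describes long capillary-gravity waves when the Bond number is close to $1/3$, so that fifth order dispersion competes with third order dispersion. We consider it in a semi-infinite channel, driven by one actuator of fixed shape:
\begin{equation}\label{K}
\begin{cases}
u_t+\alpha u_x+\beta u_{xxx}-u_{xxxxx}+uu_x=f(t)g(x)&\text{in }(0,T)\times\R^+,\\
u(t,0)=u_x(t,0)=0&\text{on }(0,T),\\
u(0,x)=u_0(x)&\text{in }\R^+.
\end{cases}
\end{equation}
Here $\alpha,\beta\in\R$ are arbitrary and $\R^+=(0,\infty)$. We write $L=\alpha\partial_x+\beta\partial_x^3-\partial_x^5$ and $\LL=\partial_t+L$. Integrals without limits are taken over $\R^+$.

\subsection{Framework of the problems}
Let
\[
\mathcal J=\{\omega\in H^5(\R^+):\omega(0)=\omega'(0)=\omega''(0)=0\}.
\]
Capistrano-Filho, de Sousa and Gallego \cite{CSG} proved that, if $\omega\in\mathcal J$ and $\int g\omega\neq0$, then for small compatible data a unique $f$ enforces the \emph{integral overdetermination condition} $\int u(t)\omega=\varphi(t)$. In particular, one moment of $u(T)$ can be prescribed. Their article ends with Problems $\mathcal A$ and $\mathcal C$ below, posed for $f\in L^p$. Problem $\mathcal B$ asks whether their count of one condition per control is a real limitation.

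\medskip\noindent\textbf{Problem $\mathcal A$:} Can $f$ be chosen so that $u(T)$ equals a given state $u_T$?

\medskip\noindent\textbf{Problem $\mathcal B$:} Can one control enforce several integral conditions at all times?

\medskip\noindent\textbf{Problem $\mathcal C$:} Can $f$ enforce the quadratic condition
\begin{equation}\label{quad}
\int u^2(t,x)w(x)\,dx=\varphi(t),\qquad t\in[0,T]\,?
\end{equation}

To state the answers we need some notation. For $b\ge0$, let $L^2_b$ be the space with norm $\|z\|_b=\|e^{bx}z\|_{L^2(\R^+)}$. Let $E_b$ be the space of continuous functions on $[0,\infty)$ with $|z|_b=\sup e^{bx}|z|<\infty$. Put
\[
Z=C([0,T];L^2_{1/4}),\qquad \I z(x)=\int_x^\infty z(y)\,dy .
\]
A \emph{generalized control} is a distribution $f=a'$ with $a\in C([0,T])$ and $a(0)=0$. A function $u\in C([0,T];L^2(\R^+))$ \emph{solves} \eqref{K} if, for all $\omega\in\mathcal J$ and $t\in[0,T]$,
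\begin{equation}\label{weak}
\int u(t)\omega=\int u_0\omega+\int_0^t\!\!\int\Big(uL\omega+\frac12u^2\omega'\Big)+a(t)\int g\omega .
\end{equation}
This identity encodes the boundary conditions. If $g\ne0$, testing the equation against one $\omega$ with $\int g\omega\neq0$ shows that no larger class of distributions $f$ is compatible with $u\in C([0,T];L^2)$. Each generalized control has at most one solution in $Z$ (Lemma \ref{wp}).

\subsection{Main results}
The first theorem answers Problem $\mathcal A$ with continuous controls, for small decaying data and a suitable profile.

\begin{theorem}\label{main1}
There is an integer $s_0$ with the following property. For every $T>0$ there exist $g\in E_{1/3}$, with $\int g>0$, and $\gamma>0$ such that, whenever $e^xu_0\in L^2(\R^+)$, $e^xu_T\in H_0^{s_0}(\R^+)$ and
\[
\|e^xu_0\|_{L^2}+\|e^xu_T\|_{H^{s_0}}\le\gamma,
\]
there is $f\in C([0,T])$ for which the solution $u\in Z$ of \eqref{K} satisfies $u(T)=u_T$.
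\end{theorem}

For large data we use two conditions on a profile $g\in E_1$.
\begin{itemize}
\item[(P)] \emph{Positivity.} The function $G=\I g$ satisfies $\inf e^xG>0$.
\item[(R)] \emph{Resonance.} For every real $r\in C_c^\infty(\R^+)$ and every $\eps>0$ there are $k>1/\eps$ and $\lambda\in\mathbb C$ with $|\lambda|<\eps k$ and $|\lambda\I(ge^{-ikx})-r|_1<\eps$.
\end{itemize}
Condition (P) defines a nonempty open set. Condition (R) is generic, in the sense of Baire, among the profiles for which $e^xg$ has a limit at infinity. Both hold almost surely for $g=ce^{-x}+e^{-2x}B(x)$, where $B$ is a Brownian motion and the random constant $c$ is large enough (Lemma \ref{generic}).

\begin{theorem}\label{main2}
Let $g\in E_1$ satisfy \textup{(P)} and \textup{(R)}. Let $T>0$, $e^xu_0\in L^2(\R^+)$ and $e^xu_T\in H^5(\R^+)\cap H^2_0(\R^+)$. Let $N\geq0$, and let $\omega_1,\dots,\omega_N\in\mathcal J$ be linearly independent with $\int g\omega_i=0$. Let $\varphi_i\in C^1([0,T])$ satisfy the necessary conditions
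\begin{equation}\label{compat}
\varphi_i(0)=\int u_0\omega_i,\qquad \varphi_i'(0)=\int\Big(u_0L\omega_i+\frac12u_0^2\omega_i'\Big),
\end{equation}
and the same conditions at time $T$ with $u_T$ in place of $u_0$. Then there is a generalized control for which \eqref{K} has a solution $u\in Z$ with
\[
u(T)=u_T,\qquad \int u(t,x)\omega_i(x)\,dx=\varphi_i(t)\quad(0\le t\le T,\ 1\le i\le N).
\]
Moreover, $u$ is the limit in $Z$ of solutions of \eqref{K} with continuous controls.
\end{theorem}

No smallness is assumed here, and the same $g$ works for all $T$ and $N$. The next result shows that the scalar $f$ can also prescribe a function of two variables.

\begin{theorem}\label{main3}
Let $g\in E_1$ satisfy \textup{(R)}. Let $\rho\ge0$ be such that $\sqrt\rho\in Z$ and $\rho(0)=u_0^2$. For some $f^0\in C([0,T])$, let $v$ solve the linear problem
\begin{equation}\label{sub}
\LL v+\tfrac12\rho_x=f^0g,\qquad v(t,0)=v_x(t,0)=0,\qquad v(0)=u_0.
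\end{equation}
Assume that $\rho$ and $v$ are continuous on $(0,T]\times[0,\infty)$ and that
\begin{equation}\label{gap}
\inf_{[\tau,T]\times\R^+}e^{x/2}\big(\sqrt\rho-|v|\big)>0\qquad\text{for every }\tau\in(0,T).
\end{equation}
Then there are infinitely many generalized controls for which \eqref{K} has a solution $u\in Z$ with $u^2(t,x)=\rho(t,x)$ for every $t$ and almost every $x$.
\end{theorem}

\begin{corollary}\label{cor}
Let $g\in E_1$ satisfy \textup{(R)} and let $T>0$.
\begin{itemize}
\item[(a)] Assume also \textup{(P)}. Let $w\in L^\infty(\R^+)$, $w\ge0$, $w\neq0$. Let $u_0\in L^2_1$, and let $\bar u$ be the solution with $f=0$. Suppose that $\varphi\in C([0,T])$, that $\varphi(0)=\int u_0^2w$, and that $\varphi(t)>\int\bar u^2(t)w$ for $t>0$. Then infinitely many generalized controls enforce \eqref{quad}.
\item[(b)] Let $u_0=0$ and $K\ge1$. There is $\eps_0>0$ such that $\rho=\eps te^{-x}P(t,x)$ is attained as in Theorem \ref{main3} whenever $0<\eps\le\eps_0$ and $P:[0,T]\times[0,\infty)\to[K^{-1},K]$ is continuous and $K$-Lipschitz in $t$.
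\end{itemize}
\end{corollary}

Finally, the main restrictions above reflect real obstructions.

\begin{proposition}\label{obs}
Let $T>0$.
\begin{itemize}
\item[(i)] For any $g,u_0\in L^2(\R^+)$ and any integer $s\geq0$, there are arbitrarily small $u_T\in H^s_0(\R^+)$ that no generalized control reaches at time $T$.
\item[(ii)] If $g\in E_1$ and $\I g$ takes both signs, there is $u_0\in C_c^\infty(\R^+)$ for which no generalized control gives a solution $u\in Z$ with $u(T)=0$.
\item[(iii)] If $g\in E_1$ satisfies \textup{(P)}, there is $u_0\in C_c^\infty(\R^+)$ for which no $f\in L^1(0,T)$ gives a solution $u\in Z$ with $u(T)=0$.
\end{itemize}
\end{proposition}

Thus Problem $\mathcal A$ has a negative answer in unweighted $L^2$, and generalized controls cannot be avoided in Theorem \ref{main2}.

\subsection{Historical background}
Well-posedness on the half-line is studied in \cite{CK,FK}. Our estimates rest on the smoothing effect of exponential weights found by Kato \cite{Kato}.

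Integral overdetermination comes from inverse problems \cite{POV}. Faminskii \cite{Fa} used it to control the KdV equation, and \cite{CS,CSG} treat the Kawahara equation. Balashov and Faminskii \cite{BF} allow any number of conditions on a bounded interval. These works use one scalar control for each condition and assume small data or small time.

On the half-line, Rosier \cite{Ro} showed that the linear KdV equation is not exactly boundary controllable with trajectories of bounded energy, although it is with trajectories in $L^2_{loc}$. See \cite{CSG2} for the Kawahara operator. Proposition \ref{obs}(i) is in the spirit of Rosier's negative result. For forces with finitely many components, the method of Agrachev and Sarychev \cite{AS} gives approximate controllability. This was done by Ahamed and Mondal \cite{AM} for the periodic Kawahara equation with two inputs, and by Shirikyan \cite{Sh} for the Burgers equation on the line. Approximate tracking through a quadratic term is studied in finite dimension in \cite{RT}, and approximate tracking in modulus for Schr\"odinger equations in \cite{BCS}.

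Power series expansions were used by Coron and Cr\'epeau \cite{CC} to recover directions that the linearized KdV equation misses. The closest result to ours is due to Beauchard and Marbach \cite[Theorem 6]{BM}. They design a nonlinearity for a heat equation on an interval so that one oscillating control, in a negative Sobolev space, recovers infinitely many directions at quadratic order. In \eqref{K} the nonlinearity is given and only the profile is at our disposal. We know of no earlier exact controllability theorem for a nonlinear KdV type equation on an unbounded domain with finitely many internal inputs.

Several of our methods are borrowed. The proof of Theorem \ref{main1} is an iteration over shrinking time intervals; see \cite{Ma} for such schemes. Theorems \ref{main2} and \ref{main3} use the convex integration of Nash \cite{Nash} and of De Lellis and Sz\'ekelyhidi \cite{DS}, who prescribe the energy density of Euler flows. For KdV type equations, related schemes produce nonunique solutions of low regularity \cite{Ch,GMPR}. Here solutions are unique, and it is the control that is constructed. The test function argument for Proposition \ref{obs}(ii) and (iii) is of the kind used by Pokhozhaev \cite{Po}.

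\subsection{Heuristic and outline of the article}
A control of time frequency close to $k^5$ resonates with the part of $g$ of wave number $k$. It emits a fast wave moving to the left, with envelope proportional to $\I(ge^{-ikx})$. Different frequencies can therefore select different envelopes $r$. On average, such a wave acts through the nonlinearity as a force $-\frac12R_x$, where $R=r^2/2$. Sums of waves produce approximately any stress $R\geq0$.

The difficulty is the sign of $R$. Under (P), adding a multiple of $G$ to $R$ only changes the control, so the sign can be repaired. The resulting iteration converges, but only to a generalized control. For Theorem \ref{main1} we first lower the state by a small multiple of $e^{-x}$. Filling this deficit requires a positive stress, which leaves room to correct errors of either sign. We fill it in infinitely many steps, and design $g$ so that each step costs only a positive power of the remaining deficit.

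Section \ref{S2} contains the well-posedness theory, and Section \ref{S3} constructs the waves. The main results are proved in Section \ref{S4}. Section \ref{S5} collects comments and open questions.

\section{Preliminaries}\label{S2}

\subsection{Weighted spaces}
Let $V_b=e^{-bx}H^2_0(\R^+)$ and $Y_b=e^{-bx}H^{-2}(\R^+)$, with the natural norms. Then $V_b\subset E_b$, the operator $\I$ maps $E_1$ and $L^2_1$ boundedly into $E_1$, and
\begin{equation}\label{emb}
\begin{gathered}
\|F_x\|_{Y_b}\le C\|e^{bx}F\|_{L^1},\qquad \|F\|_{Y_b}+\|F_{xx}\|_{Y_b}\le C\|F\|_b,\\
\|(yz)_x\|_{Y_b}\le C\|y\|_0\|z\|_b .
\end{gathered}
\end{equation}
Every evolution equation below carries the boundary conditions of \eqref{K} and is understood as in \eqref{weak}. We put
\[
p(\mu)=\alpha\mu+\beta\mu^3-\mu^5,\qquad \Omega(k)=k^5+\beta k^3-\alpha k,
\]
so that $p(ik)=-i\Omega(k)$ and $p'(ik)=-\Omega'(k)$.

\subsection{Overview of the well-posedness results}

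\begin{lemma}\label{lin}
Let $b>0$, $z_0\in L^2_b$ and $F=F_1+F_2\in L^1(0,T;L^2_b)+L^2(0,T;Y_b)$. The problem $\LL z=F$, $z(0)=z_0$, has a unique solution in $C([0,T];L^2)$, and
\begin{equation}\label{linest}
\|z\|_{C([0,T];L^2_b)}+\|z\|_{L^2(0,T;V_b)}\le C\mathsf N,\qquad
\mathsf N=\|z_0\|_b+\|F_1\|_{L^1L^2_b}+\|F_2\|_{L^2Y_b},
\end{equation}
with $C$ nondecreasing in $T$. If $F_1=0$ and $J$, $J+s$ are subintervals of $[0,T]$, then $\Delta_sz=z(\cdot+s)-z$ satisfies
\begin{equation}\label{shift}
\|\Delta_sz\|_{L^2(J;L^2_b)}\le C(|s|\mathsf N)^{2/5}\|\Delta_sz\|_{L^2(J;V_b)}^{3/5}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b\geq0$, $\varrho=e^{2bx}$ and $e^{bx}z\in H^5\cap H^2_0$. Integration by parts gives
\[
2\int zLz\,\varrho=z_{xx}(0)^2+5\int z_{xx}^2\varrho'+\int z_x^2(3\beta\varrho'-5\varrho''')+\int z^2(\varrho^{(5)}-\beta\varrho'''-\alpha\varrho').
\]
This is nonnegative if $b=0$. If $b>0$, interpolation shows that it is at least $c\|z\|_{V_b}^2-C\|z\|_b^2$.

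For large $\sigma>0$, the polynomial $\sigma+p$ has two roots with negative real part and three with positive real part, and these real parts are of order $\sigma^{1/5}$. Variation of constants, as in Lemma \ref{res} below, shows that $\sigma+L$ is onto. By the Lumer--Phillips theorem, $-L$ generates a semigroup on $L^2_b$. For $b=0$ its adjoint is $L$ with domain $\mathcal J$. Since weak solutions defined through the adjoint of a generator are unique \cite{Ball}, uniqueness follows. For smooth data the identity above gives \eqref{linest} and
\begin{equation}\label{en}
\|z(t)\|_0^2\le\|z_0\|_0^2+2\int_0^t\langle F,z\rangle .
\end{equation}
Both extend by density. If $F_1=0$, the equation gives $\|e^{bx}z_t\|_{L^2H^{-3}}\le C\mathsf N$. Then \eqref{shift} follows from $\|\cdot\|_{L^2}\le C\|\cdot\|_{H^{-3}}^{2/5}\|\cdot\|_{H^2}^{3/5}$.
\end{proof}

\begin{lemma}\label{wp}
Let $b>0$. For a generalized control, \eqref{K} has at most one solution in $C([0,T];L^2_b)$. It has one if $u_0,g\in L^2_b$ and $f\in L^1(0,T)$. If $u_0\in L^2_1$, the solution $\bar u$ with $f=0$ belongs to $C((0,T];V_1)$, and $\|\bar u(t)\|_{V_1}\le Ct^{-4/5}$.
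\end{lemma}

\begin{proof}
The difference $y$ of two solutions $u,\tilde u$ with the same control solves $\LL y=-\frac12((u+\tilde u)y)_x$. By \eqref{emb}, \eqref{linest} and Gronwall's lemma,
\begin{equation}\label{diff}
\|y\|_{C([t,T];L^2_b)}+\|y\|_{L^2(t,T;V_b)}\le C\|y(t)\|_b .
\end{equation}
This proves uniqueness. The same estimates give local existence by contraction. Since $\int u^2u_x=0$, inequality \eqref{en} bounds $\|u(t)\|_0$. Gronwall's lemma then bounds $\|u(t)\|_b$, so the solution is global.

Now let $\bar u$ be defined on $[0,T+2]$. For $0<s\le1$ put $n(\tau)=\|\Delta_s\bar u\|_{L^2(\tau,T+1;V_1)}$, so that $n(\tau)\le C$. Apply \eqref{diff} to $\Delta_s\bar u$, average over $t\in(\tau,2\tau)$ and use \eqref{shift}. This gives
\[
n(2\tau)\le C\tau^{-1/2}s^{2/5}n(\tau)^{3/5}.
\]
Two applications yield $n(4\tau)\le C\tau^{-4/5}s^{16/25}$ for $4\tau\le T$. Since $16/25>1/2$, the embedding $B^{16/25}_{2,\infty}\subset C$ on $(4\tau,T+1)$, for functions with values in $V_1$, completes the proof.
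\end{proof}

\section{Key lemmas}\label{S3}

\subsection{Resonant waves}

\begin{lemma}\label{res}
Let $b>0$ and $\Omega=\Omega(k)$ with $k$ large. There is a linear operator $\RR_\Omega$ on complex $E_b$ such that $U=\RR_\Omega F$ has five derivatives in $E_b$ and solves $(i\Omega+L)U=F$, $U(0)=U'(0)=0$. Moreover,
\begin{equation}\label{res1}
|\RR_\Omega F|_b\le Ck^{-4}|F|_b,\qquad |\RR_\Omega (F_x)|_b\le Ck^{-3}|F|_b\quad(\text{if }F_x\in E_b),
\end{equation}
and, with $F^k=\I(Fe^{-ikx})$,
\begin{equation}\label{res2}
\big|\Omega'(k)\RR_\Omega F-e^{ikx}F^k\big|_b\le C\big(k^{-1}|F|_b+|F^k(0)|\big).
\end{equation}
\end{lemma}

\begin{proof}
The roots of $i\Omega+p$ are $\mu_0=ik$ and $\mu_j=ike^{2\pi ij/5}(1+o(1))$ for $1\le j\le4$. Thus $\re\mu_{1},\re\mu_2\le-ck$ and $\re\mu_3,\re\mu_4\ge ck$. Put
\[
I_j=\int_0^xe^{\mu_j(x-y)}F(y)\,dy\quad(j=1,2),\qquad I_j=-\int_x^\infty e^{\mu_j(x-y)}F(y)\,dy\quad(j=0,3,4).
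\]
The sum $\sum_j\mu_j^q/p'(\mu_j)$ equals $0$ for $0\le q\le3$ and $-1$ for $q=4$. Hence $U_0=\sum_j I_j/p'(\mu_j)$ solves the differential equation, and $U_0'=\sum_j\mu_jI_j/p'(\mu_j)$. Define $U=U_0+c_1e^{\mu_1x}+c_2e^{\mu_2x}$, where $c_1,c_2$ are fixed by the boundary conditions. Then
\[
|c_1|+|c_2|\le C(|U_0(0)|+k^{-1}|U_0'(0)|).
\]
We have $I_0=-e^{ikx}F^k$, $|I_0|_b\le C|F|_b$ and $|I_j|_b\le Ck^{-1}|F|_b$ for $j\ne0$. Also $|p'(\mu_j)|\geq ck^4$. This proves \eqref{res2} and the first bound in \eqref{res1}. If the source is $F_x$, one integration by parts gives $|I_j|_b\le Ck|F|_b$ for all $j$, and the second bound follows.
\end{proof}

Suppose that $g$ satisfies (R), and let $r\in C_c^\infty(\R^+)$. Put $\kappa=\lambda\Omega'(k)$ and $U=\kappa\RR_\Omega g$. Since $r(0)=0$, estimate \eqref{res2} shows that, along a sequence $k\to\infty$,
\begin{equation}\label{wave}
(i\Omega+L)U=\kappa g,\qquad \kappa=o(\Omega),\qquad |U-re^{ikx}|_1\to0 .
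\end{equation}

\begin{lemma}\label{generic}
Let $\mathcal G$ be the Banach space of real $g\in E_1$ for which $e^xg$ has a limit at infinity. Condition \textup{(R)} holds on a dense $G_\delta$ subset of $\mathcal G$. If $B$ is a Brownian motion, then almost surely $g=ce^{-x}+e^{-2x}B(x)$ satisfies \textup{(R)} for all $c\in\R$, and \textup{(P)} for all large $c$.
\end{lemma}

\begin{proof}
It suffices to check (R) for countably many pairs $(r,\eps)$, and each pair defines an open set of profiles. The functions $g^\circ\in\mathcal G$ with derivative in $E_1$ are dense in $\mathcal G$. For $g=g^\circ-2k^{-1/2}r'\cos kx$, integration by parts gives $k^{1/2}\I(ge^{-ikx})=r+O(k^{-1/2})$ in $E_1$. So each of these open sets is dense.

For the Brownian profile, (P) is clear for large $c$. Integration by parts gives
\[
ik\,\I(ge^{-ikx})=M_k+O(1)\ \text{ in }E_1,\qquad M_k(x)=\int_x^\infty e^{-iky-2y}\,dB(y),
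\]
with a random constant independent of $k\in\mathbb N$. Since $\mathbb E|M_k(x)-M_k(y)|^2=\frac14|e^{-4x}-e^{-4y}|$, the Gaussian processes $e^xM_k$ are tight in $C_0([0,\infty))$. By the Riemann--Lebesgue lemma, $(B,M_k)$ converges in law to $(B,\int_x^\infty e^{-2y}d\tilde B)$, where $\tilde B$ is a complex Brownian motion independent of $B$. The Cameron--Martin space of the second component contains $C_c^\infty(\R^+)$.

Fix $r$ and $n\in\mathbb N$, and let $A_k=\{|M_k-nr|_1<1\}$. It follows that there is $c'>0$ with $\liminf_k\mathbb P(A_k\cap A)\ge c'\,\mathbb P(A)$ for all $A\in\sigma(B)$. Taking $A=\bigcap_{k\ge k_0}A_k^c$ shows that $A_k$ occurs infinitely often, almost surely. Now choose $\lambda=ik/n$ with $n$ large.
\end{proof}

\subsection{A profile that generates stresses with continuous controls}\label{Sprof}
Fix a smooth $\Gamma>0$ that is constant near $0$ and equals $e^{-x}$ for $x\ge1$. Put
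\[
g_*=-\Gamma',\qquad p_*=p(-1),\qquad \psi=Lg_*-p_*g_*\in C_c^\infty(\R^+).
\]
For any $C^1$ function $\xi(t)$,
\begin{equation}\label{gstar}
\LL(\xi g_*)=(\xi'+p_*\xi)g_*+\xi\psi .
\end{equation}
Let $\delta=1/100$ and $Q=10^5$, and let $\Lambda$ be a large power of $2^{100}$. In this subsection the constants do not depend on $\Lambda$. For $m\ge0$ put
\[
\Lambda_m=\Lambda^{20^m},\qquad h_m=\Lambda_m^{-\delta},\qquad X_m=1000\log_2\Lambda_m .
\]
We define \emph{block $m$} and its gain $\kappa_m$ by
\[
[0,X_m],\quad \kappa_m=\Lambda_m^{9/2}\quad(m\text{ even});\qquad
[X_{m-1},X_{m+1}],\quad \kappa_m=\Lambda_m^{-1/2}\quad(m\text{ odd}).
\]
Cut block $m$ into cells $[x_j,x_j+h_m]$. The index $j$ labels the cells of all the blocks, and $m=m(j)$ denotes the block of cell $j$. Blocks $0,\dots,m$ contain at most $\Lambda_m^{2\delta}$ cells in total, and on them
\begin{equation}\label{extent}
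e^x\le e^{X_{m+1}}\le\Lambda_m^{30000}.
\end{equation}
Give the cells of block $m$ wave numbers $k_j\in[\Lambda_m,2\Lambda_m]$ at mutual distance at least $\Lambda_m^{1-2\delta}$. Put $\Omega_j=\Omega(k_j)$ and $P_j=i\Omega_j+L$.

Fix a real $\theta\in C_c^\infty(0,1)$ such that $\eta=\theta^{(Q)}$ satisfies $\int\eta^2=2$. Define
\begin{equation}\label{profile}
\begin{gathered}
\Theta_j=\Big(\frac{-h_m}{\Omega'(k_j)}\Big)^{Q}e^{-x_j/2}\,\theta\Big(\frac{x-x_j}{h_m}\Big)e^{ik_jx},\\
g_j=\frac2{\kappa_m}\re\big(P_j^{Q+1}\Theta_j\big),\qquad g=g_*+\sum_jg_j .
\end{gathered}
\end{equation}
We have $L(\phi e^{ikx})=e^{ikx}(-i\Omega(k)+D_k)\phi$, where
\[
D_k=p(ik+\partial_x)-p(ik)=-\Omega'(k)\partial_x+\sum_{q=2}^5O\big((1+|k|)^{5-q}\big)\partial_x^q .
\]
Consequently,
\begin{gather}
\big|\partial_x^l\big(e^{-ik_jx}P_j^q\Theta_j\big)\big|\le C_{l,q}\,h_m^{-l}\Lambda_m^{(4+\delta)(q-Q)}e^{-x_j/2},\label{atom1}\\
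P_j^Q\Theta_j=e^{-x_j/2}e^{ik_jx}\Big(\eta\Big(\frac{x-x_j}{h_m}\Big)+O(\Lambda_m^{-1+\delta})\Big).\label{atom2}
\end{gather}
On an odd block $e^{-x/6}\le\Lambda_m^{-12}$. Hence $|g_j|_{1/3}\le C\Lambda_m^{-2/5}$ in every block. So $g\in E_{1/3}$, and $\int g>0$ when $\Lambda$ is large.

\begin{lemma}\label{nonres}
Let $|k|\le2\Lambda_m$, and let $\sigma\in\R$ satisfy $|\sigma-\Omega(k)|\ge\Lambda_m^{5-2\delta}$. Let $\Phi(t,x)$ be smooth, with $|\partial_t^q\partial_x^l\Phi|\le C_{q,l}Kh_m^{-q-l}$. Then there is a smooth $\Psi$, supported in the support of $\Phi$, such that
\[
|\Psi|\le CK\Lambda_m^{-5+2\delta},\qquad
\big|\LL(\Psi e^{i(\sigma t+kx)})-\Phi e^{i(\sigma t+kx)}\big|\le CK\Lambda_m^{-0.97Q}.
\]
\end{lemma}

\begin{proof}
Put $d=i(\sigma-\Omega(k))$ and $\Psi=\sum_{q<Q}d^{-q-1}(-\partial_t-D_k)^q\Phi$. Then
\[
(d+\partial_t+D_k)\Psi=\Phi-d^{-Q}(-\partial_t-D_k)^Q\Phi.
\]
Each factor $d^{-1}(\partial_t+D_k)$ gains $\Lambda_m^{-1+3\delta}$.
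\end{proof}

The next lemma is the heart of Theorem \ref{main1}. It realizes a stress on the whole half-line, and the error is superlinear in a norm that carries the full weight $e^x$. Put $\nu=10^{-7}$.

\begin{lemma}\label{realize}
Let $g$ be given by \eqref{profile}. Let $J$ be a compact interval of length at most $1$, and let $0<\eps\le\Lambda^{-12}$. Let $\bar v\in C^\infty(J;V_1)$ satisfy $|\partial_t^q\bar v|_1\le1$ for $q\le Q$. Let $R\in C(J;E_1)$, extended by zero to $t\in\R$, satisfy
\begin{equation}\label{Rhyp}
0\le R\le\eps e^{-x},\qquad \int_\R|R(t+s)-R(t)|_1\,dt\le\eps|s|^{2/5}\quad(|s|\le1).
\end{equation}
Then there are $f\in C(J)$ and $W\in C(J;L^2_{1/4})$, vanishing at both ends of $J$, such that
\[
\LL W+(\bar vW)_x+\tfrac12(W^2-R)_x=fg+F,
\]
with
\[
|f|\le C\eps^{1/12},\qquad |W|\le C\eps^{1/2}e^{-x/2},\qquad \|F\|_{L^2(J;Y_1)}\le C\eps^{1+\nu}.
\]
\end{lemma}

\begin{proof}
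Let $n$ be the largest even integer with $\Lambda_n^{12}\le1/\eps$. Then
\begin{equation}\label{level}
\Lambda_n^{-4800}<\eps\le\Lambda_n^{-12}.
\end{equation}
Call a cell \emph{active} if it belongs to block $n$ or to an odd block $m>n$. The active cells tile $[0,\infty)$.

\smallskip\noindent\textbf{Step 1. The control.}
For an active cell, let $c_j(t)\in[0,\eps]$ be $e^{x_j}$ times the mean of $R(t)$ on the cell. Replace $\sqrt{c_j}$ by zero within distance $2h_m$ of the ends of $J$, and convolve with a mollifier supported in $[-h_m,h_m]$. Call the result $A_j$. By \eqref{Rhyp} and the inequality $|\sqrt y-\sqrt z|^2\le|y-z|$,
\begin{equation}\label{Aj}
|A_j^{(q)}|\le C_q\eps^{1/2}h_m^{-q},\qquad \|A_j^2-c_j\|_{L^2(J)}\le C\eps h_m^{1/5}.
\end{equation}
Summing over the active cells, put
\[
\xi=\re\sum_j\frac{\kappa_m}{i\Omega_j}A_je^{i\Omega_jt},\qquad
f=\xi'+p_*\xi=\re\sum_j\kappa_mB_je^{i\Omega_jt},
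\]
where $B_j=A_j+(A_j'+p_*A_j)/(i\Omega_j)$. The series converge uniformly, and
\[
|f|\le C\eps^{1/2}\Big(\Lambda_n^{9/2+2\delta}+\sum_{m>n}\Lambda_m^{-1/2+2\delta}\Big)\le C\eps^{1/2}\Lambda_n^5\le C\eps^{1/12}.
\]

\smallskip\noindent\textbf{Step 2. The linear response.}
By \eqref{gstar}, $fg-\LL(\xi g_*)$ is the real part of the sum of the terms
\[
\frac{\kappa_m}{\kappa_{m'}}B_je^{i\Omega_jt}P_{j'}^{Q+1}\Theta_{j'},\qquad
\frac{\kappa_m}{\kappa_{m'}}B_je^{i\Omega_jt}\overline{P_{j'}^{Q+1}\Theta_{j'}},\qquad
-\frac{\kappa_m}{i\Omega_j}A_je^{i\Omega_jt}\psi .
\]
Here $j$ runs over the active cells, $j'$ runs over all cells, and $m'=m(j')$. A term of the first kind with $j'=j$ is called \emph{resonant}. For it we take the response
\[
W_j=e^{i\Omega_jt}\sum_{q=0}^Q(-1)^qB_j^{(q)}P_j^{Q-q}\Theta_j .
\]
The sum defining $\LL W_j$ telescopes, and leaves the residual $(-1)^Qe^{i\Omega_jt}B_j^{(Q+1)}\Theta_j$. Its size is at most $C\eps^{1/2}\Lambda_m^{\delta-4Q}$. By \eqref{atom1} and \eqref{atom2},
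\[
\re W_j=W_j^0+O(\eps^{1/2}\Lambda_m^{-1+\delta}e^{-x/2}),\qquad
W_j^0=A_je^{-x_j/2}\eta\Big(\frac{x-x_j}{h_m}\Big)\cos(k_jx+\Omega_jt).
\]

For every other term put $\bar m=\max(m,m')$, with $\bar m=m$ for the third kind. Its wave number $k\in\{k_{j'},-k_{j'},0\}$ satisfies $|\Omega_j-\Omega(k)|\ge\Lambda_{\bar m}^{5-2\delta}$. Furthermore,
\[
\frac{\kappa_m}{\kappa_{m'}}\Lambda_{m'}^{4+\delta}\le\Lambda_{\bar m}^{4.74}.
\]
Indeed, the exponent is $4.01$ if $m'=m$, at most $4.5+4.51/20$ if $m'<m$, and at most $4.5/20+4.51$ if $m'>m$. So Lemma \ref{nonres} applies at level $\bar m$. It gives a response bounded by $C\eps^{1/2}\Lambda_{\bar m}^{-0.24}e^{-x/2}$ and a residual bounded by $C\eps^{1/2}\Lambda_{\bar m}^{5-0.97Q}$. Both are supported in cell $j'$, or in $[0,1]$ for the third kind. For each $\bar m\ge n$ there are at most $3\Lambda_{\bar m}^{4\delta}$ such terms.

\smallskip\noindent\textbf{Step 3. The potential $\bar v$.}
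Every response above, and every summand of $\xi g_*$, has the complex form $e^{i\Omega_jt}\Psi_0$. The amplitude $\Psi_0$ depends on time only through $A_j$ and its derivatives. Hence $|\partial_t^q\Psi_0|_{1/2}\le C_qKh_m^{-q}$, where $m=m(j)$ and $Ke^{-x/2}$ is the bound for that term. For the summands of $\xi g_*$ we can take $K=\eps^{1/2}\Lambda_m^{-1/2}$. Put
\[
\Psi_1=-\RR_{\Omega_j}(\bar v\Psi_0)_x,\qquad
\Psi_{q+1}=-\RR_{\Omega_j}\big(\partial_t\Psi_q+(\bar v\Psi_q)_x\big)\quad(1\le q<Q).
\]
By \eqref{res1}, $|\Psi_q|_{3/2}+h_m|\partial_t\Psi_q|_{3/2}\le CK\Lambda_m^{-3q}$ for $1\le q\le Q$. The function $\Xi=e^{i\Omega_jt}\sum_{q=0}^Q\Psi_q$ satisfies
\[
\LL\Xi+(\bar v\Xi)_x=\LL(e^{i\Omega_jt}\Psi_0)+e^{i\Omega_jt}\big(\partial_t\Psi_Q+(\bar v\Psi_Q)_x\big).
\]
Let $W$ be the real part of the sum of all the functions $\Xi$, and let $W^0=\sum_jW_j^0$. These series converge in $C(J;L^2_{1/4})$ and vanish at the ends of $J$. The $W_j^0$ have disjoint supports, so $|W^0|\le C\eps^{1/2}e^{-x/2}$. Adding the other bounds gives
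\begin{equation}\label{W1}
\sup_t\|e^{x/2}(W-W^0)\|_{L^1\cap L^\infty}\le C\eps^{1/2}\Lambda_n^{-1/5}.
\end{equation}
Adding the residuals, and using \eqref{extent} and \eqref{level}, gives
\[
\|\LL W+(\bar vW)_x-fg\|_{L^2(J;Y_1)}\le C\eps^{1/2}\Lambda_n^{-Q/2}\le C\eps^2 .
\]

\smallskip\noindent\textbf{Step 4. The quadratic term.}
By \eqref{W1}, $\|e^x(W^2-(W^0)^2)\|_{L^1}\le C\eps\Lambda_n^{-1/5}$. Write $(W^0)^2-R=S+H_x$, where $S$ is the mean on each active cell and $H$ vanishes at the ends of these cells. On cell $j$,
\[
S=e^{-x_j}\big(A_j^2-c_j+O(\eps\Lambda_m^{-1+\delta})\big),\qquad |H|\le C\eps h_me^{-x}.
\]
Therefore, by \eqref{Aj} and \eqref{level},
\[
\|e^xS\|_{L^2(J;L^1)}+\|H\|_{L^2(J;L^2_1)}\le C\eps\sum_{m\ge n}X_{m+1}h_m^{1/5}\le C\eps\Lambda_n^{-1/600}\le C\eps^{1+\nu}.
\]
Now \eqref{emb} gives $\|(W^2-R)_x\|_{L^2(J;Y_1)}\le C\eps^{1+\nu}$.
\end{proof}

\subsection{Relaxed trajectories}
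In this subsection $g$ and $\omega_1,\dots,\omega_N$ are as in Theorem \ref{main2}. Fix $e_i\in C_c^\infty(\R^+)$ with $\int e_i\omega_l=\delta_{il}$. A \emph{relaxed trajectory} is a triple $(v,R,f)$ with $v\in Z\cap C((0,T);E_1)$, $R\in C([0,T];E_1)$ and $f\in C([0,T])$, such that
\begin{equation}\label{relax}
\begin{gathered}
\LL v+\tfrac12(v^2+R)_x=fg,\qquad R(0)=R(T)=0,\\
v(0)=u_0,\qquad v(T)=u_T,\qquad \int v(t)\omega_i=\varphi_i(t).
\end{gathered}
\end{equation}

\begin{lemma}\label{step}
Let $(v,R,f)$ be a relaxed trajectory, $\chi\in C_c^\infty(0,T)$, $r\in C_c^\infty(\R^+)$ and $\eps>0$. There are a relaxed trajectory $(\tilde v,\tilde R,\tilde f)$ and a phase $\vartheta=kx+\Omega(k)t$ such that, for all $t$,
\[
|\tilde v-v-\chi r\cos\vartheta|_1\le\eps,\qquad
|\tilde R-R+\tfrac12\chi^2r^2|_1\le\eps,\qquad
\Big|\int_0^t(\tilde f-f)\Big|\le\eps .
\]
\end{lemma}

\begin{proof}
Choose $q\in C_c^\infty((0,T)\times\R^+)$ with $|q-\chi rv|_1\le\eps/4$ for all $t$. Take $U$ and $\kappa$ as in \eqref{wave}. Below, $o(1)$ is uniform in $t$ as $k\to\infty$, and is taken in $E_1$ for functions of $x$. Put
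\begin{gather*}
\tilde f=f+\re(\kappa\chi e^{i\Omega t}),\qquad S=q\cos\vartheta+\tfrac14\chi^2r^2\cos2\vartheta,\\
W=\re\Big(\chi e^{i\Omega t}U-e^{i\Omega t}\RR_\Omega(qe^{ikx})_x-\tfrac14e^{2i\Omega t}\RR_{2\Omega}(\chi^2r^2e^{2ikx})_x\Big).
\end{gather*}
Since $\kappa=o(\Omega)$, we have $\int_0^t(\tilde f-f)=o(1)$. By \eqref{res1} and \eqref{wave},
\begin{equation}\label{stepeq}
W=\chi r\cos\vartheta+o(1),\qquad \LL W=(\tilde f-f)g-S_x+F,\qquad F=\chi'r\cos\vartheta+o(1).
\end{equation}
Let $m_i=\int W\omega_i$. Because $\int g\omega_i=0$,
\[
m_i'=\int(WL\omega_i+S\omega_i'+F\omega_i).
\]
By the Riemann--Lebesgue lemma, $m_i$ and $m_i'$ are $o(1)$. So we may replace $W$ by $W-\sum m_ie_i$, and modify $F$ accordingly, without affecting \eqref{stepeq}. Then $\int W\omega_i=0$ for all $t$. Define
\[
\tilde v=v+W,\qquad \tilde R=R-2vW-W^2+2S+2\I F .
\]
All the changes have compact support in $(0,T)$, and \eqref{relax} holds. Finally $\I F=o(1)$, so
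\[
\tilde R=R-\tfrac12\chi^2r^2+2(q-\chi rv)\cos\vartheta+o(1).\qedhere
\]
\end{proof}

We measure a stress by the subadditive quantity
\[
[R]=\sup_t\Big(\int|R|e^{x/2}\,dx+|R_-|_1\Big),\qquad R_-=\max(-R,0).
\]

\begin{lemma}\label{stage}
For every relaxed trajectory $(v,R,f)$ and every $\eps>0$ there is another one, $(\tilde v,\tilde R,\tilde f)$, with
\[
[\tilde R]\le\eps,\qquad \|\tilde v-v\|_Z\le C[R]^{1/2}+\eps,\qquad \sup_t\Big|\int_0^t(\tilde f-f)\Big|\le C[R]+\eps .
\]
The constant $C$ depends only on $g$ and $T$.
\end{lemma}

\begin{proof}
By (P), the function $\ell(t)=\sup_xR_-(t,x)/G(x)$ is continuous, vanishes at $0$ and $T$, and is at most $C[R]$. Since $G'=-g$, the triple $(v,R^+,f-\ell/2)$ with $R^+=R+\ell G$ is a relaxed trajectory. We have $R^+\ge0$ and $[R^+]\le C[R]$.

Let $\eps'>0$. Choose a uniform grid $0=t_0<\dots<t_n=T$ so fine that $|R^+(t)-R^+(t_j)|_1\le\eps'$ when $|t-t_j|\le T/n$. Choose smooth $\chi_j$, supported in $|t-t_j|<T/n$, with $\sum\chi_j^2=1$ on $[0,T]$. Choose $r_j\in C_c^\infty(\R^+)$ with
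\[
\tfrac12r_j^2\le R^+(t_j),\qquad \int\big(R^+(t_j)-\tfrac12r_j^2\big)e^{x/2}\le\eps'.
\]
In particular $r_0=r_n=0$. Then $[R^+-\frac12\sum\chi_j^2r_j^2]\le C\eps'$ and $\|r_j\|_{1/4}^2\le C[R]$. Apply Lemma \ref{step} successively to $(\chi_j,r_j)$, $0<j<n$, with tolerance $\eps'/n$. At most two of the $\chi_j$ are nonzero at any time, so the claim follows for small $\eps'$.
\end{proof}

\section{Control results}\label{S4}

\subsection{Exact controllability with continuous controls}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $M=8/\nu$ and $s_0=5M+5$. We use the profile \eqref{profile}. The parameters are chosen in the order $c_0,\tau,\Lambda,\mu_0$, and then $\gamma=\mu_0^2$.

\smallskip\noindent\textbf{Step 1. A path ending at the target.}
Put $v_0=u_T$ and, for $0\le q<M$,
\[
(q+1)v_{q+1}=-Lv_q-\frac12\sum_{l=0}^q(v_lv_{q-l})_x.
\]
Then $e^xv_q\in H_0^{s_0-5q}$, with norm at most $C\gamma$. The path $\bar v=\sum_{q=0}^M(t-T)^qv_q$ satisfies $\bar v(T)=u_T$ and
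\[
\bar F=\LL\bar v+\bar v\bar v_x,\qquad \|\bar F(t)\|_1\le C\gamma(T-t)^M .
\]
For small $\gamma$ it satisfies the hypothesis of Lemma \ref{realize}.

By Lemma \ref{lin} there is $c_0>0$ such that $\LL z=0$ and $\|z(0)\|_1\le c_0\mu$ imply $|\I z(t)|\le\mu\Gamma/4$ for $0\le t\le1$. We say that $u$ has \emph{deficit $\mu$ at time $t$} if
\[
\|u(t)-\bar v(t)+\mu g_*\|_1\le c_0\mu .
\]
Define
\[
\mu_{i+1}=\mu_i^{1+\nu/10},\qquad \tau_i=\mu_i^{\nu/4},\qquad t_i=T-\sum_{l\ge i}\tau_l .
\]
For small $\mu_0$ we have $\mu_{i+1}\le\mu_i/2$, $T-t_i\le2\tau_i$ and $t_0\ge T/2$.

\smallskip\noindent\textbf{Step 2. Creating the deficit.}
Let $0<\tau\le\min(1,T/2)$. Let $\chi$ be smooth and nondecreasing on $[0,\tau]$, equal to $0$ near $0$ and to $1$ near $\tau$. Put
\[
\xi=e^{-p_*(t-\tau)}\chi,\qquad f^*=\xi'+p_*\xi\in C_c^\infty(0,\tau),
\]
and let $z^*$ solve $\LL z^*=f^*g$, $z^*(0)=0$.

Apply Lemma \ref{nonres} to each $f^*g_j$, with $\sigma=0$ and $K=\Lambda_m^{4.51}e^{-x_j/2}$. Summing, we obtain $\tilde z\in C([0,\tau];L^2_{1/2})$, vanishing at $0$ and $\tau$, with
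\[
\Big\|\LL\tilde z-f^*\sum_jg_j\Big\|_1\le C_\tau\Lambda^{-1}.
\]
By \eqref{gstar} and Lemma \ref{lin}, $\|z^*-\xi g_*-\tilde z\|_1\le C\tau+C_\tau\Lambda^{-1}$ on $[0,\tau]$. Fix $\tau$, and then $\Lambda$, so that this is at most $c_0/2$. The profile is now fixed, and
\[
z^*\in C([0,\tau];L^2_{1/2}),\qquad \|z^*(\tau)-g_*\|_1\le c_0/2.
\]

Translate $f^*$ and $z^*$ to $[t_0-\tau,t_0]$, extend them by zero to earlier times, and use the control $-\mu_0f^*$ on $[0,t_0]$. Then $u=y-\mu_0z^*$, where
\[
\LL y=-\tfrac12\big((y-\mu_0z^*)^2\big)_x,\qquad y(0)=u_0.
\]
Since $e^x(z^*)^2$ is bounded in $L^1$, a contraction based on \eqref{emb} and Lemma \ref{lin} gives $\|y\|_1\le C(\gamma+\mu_0^2)\le C\mu_0^2$. Also $\|\bar v\|_1\le C\mu_0^2$. So for small $\mu_0$, $u$ has deficit $\mu_0$ at time $t_0$.

\smallskip\noindent\textbf{Step 3. Filling the deficit.}
Suppose that $u$ has deficit $\mu_i$ at time $t_i$, and let $J=[t_i,t_{i+1}]$. Let $z$ solve $\LL z=0$ with $z(t_i)=u(t_i)-\bar v(t_i)+\mu_ig_*$. Let $\mu(t)$ and $\zeta(t)$ be affine on $J$, going from $\mu_i$ to $\mu_{i+1}$ and from $1$ to $0$ respectively. Then $v=-\mu g_*+\zeta z$ solves
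\[
\LL v=-\tfrac12R_x,\qquad \tfrac12R=-\mu'\Gamma-\mu L\Gamma+\zeta'\I z .
\]
We have
\[
-\mu'\ge\frac{\mu_i}{2\tau_i},\qquad |\zeta'\I z|\le\frac{\mu_i}{4\tau_i}\Gamma,\qquad |\mu L\Gamma|\le C\mu_i\Gamma.
\]
Hence $R\ge0$ when $\mu_0$ is small. By \eqref{linest} and \eqref{shift}, applied to $z$, condition \eqref{Rhyp} holds with $\eps=C\mu_i/\tau_i=C\mu_i^{1-\nu/4}$.

Let $f,W,F$ be given by Lemma \ref{realize}. The function $u=\bar v+W+v+y$ continues the solution on $J$, with control $f$, provided that
\[
\LL y=-\bar F-F-\Big((\bar v+W)(v+y)+\tfrac12(v+y)^2\Big)_x,\qquad y(t_i)=0 .
\]
The functions $\bar v$, $W$ and $v$ are bounded in $L^1\cap L^2$, and $e^xv$ has norm at most $C\mu_i$ in $L^\infty+L^2$. Therefore
\[
\big\|e^x(\bar v+W+\tfrac12v)v\big\|_{L^1}\le C\mu_i,\qquad \|e^x(\bar v+W+v)y\|_{L^1}\le C\|y\|_1 .
\]
Since $J$ is short, Lemma \ref{lin} gives $y\in C(J;L^2_1)$ by contraction, and
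\[
\sup_J\|y\|_1\le C\big(\tau_i^M+\eps^{1+\nu}+\tau_i^{1/2}\mu_i\big)\le C\mu_i^{1+\nu/8}\le c_0\mu_{i+1}.
\]
The constants do not depend on $i$ or $\mu_0$, so the last inequality holds for all $i$ if $\mu_0$ is small. Thus $u$ has deficit $\mu_{i+1}$ at time $t_{i+1}$.

By induction we obtain a continuous control and a solution on $[0,T)$. On $[t_i,t_{i+1}]$ we have $|f|\le C\eps^{1/12}$ and $\|u-\bar v\|_{1/4}\le C\eps^{1/2}$, where $\eps\to0$ as $i\to\infty$. Setting $f(T)=0$ and $u(T)=u_T$ gives $f\in C([0,T])$ and $u\in Z$.
\end{proof}

\subsection{Large data and several integral conditions}

\begin{proof}[Proof of Theorem \ref{main2}]
We first construct one relaxed trajectory. Let $K=Lu_T+u_Tu_T'\in L^2_1$. Choose a continuous path $K_s\in e^{-x}H_0^5$, $0\le s<T$, such that
\[
K_s\to K\ \text{ in }L^2_1\text{ as }s\to T,\qquad \int_0^T\|e^xK_s\|_{H^5}\,ds<\infty .
\]
To obtain it, interpolate linearly a sequence of test functions tending to $K$, at times that tend to $T$ fast enough. Put $v^1=u_T+\int_t^TK_s\,ds$. Then $\LL v^1\in C([0,T];L^2_1)$ and $\LL v^1(T)=-u_Tu_T'$.

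Let $\bar u$ be the solution with $f=0$. Let $\zeta$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. Define
\[
v^2=\zeta\bar u+(1-\zeta)v^1,\qquad m_i=\varphi_i-\int v^2\omega_i,\qquad v^3=\sum_im_ie_i,
\]
where the superscripts on $v^1,v^2,v^3$ are labels. By the compatibility conditions, $m_i\in C^1([0,T])$ and $m_i=m_i'=0$ at $0$ and $T$. Put $v_0=v^2+v^3$ and
\[
R_0=\zeta\bar u^2-v_0^2+2\I\big(\zeta'(\bar u-v^1)+(1-\zeta)\LL v^1+\LL v^3\big).
\]
Then $\LL v_0+\frac12(v_0^2+R_0)_x=0$. By Lemma \ref{wp}, $R_0\in C((0,T];E_1)$, and $R_0(T)=0$. Near $t=0$,
\[
R_0=-2\bar uv^3-(v^3)^2+2\I\LL v^3.
\]
This tends to zero in $E_1$ as $t\to0$, because $|\bar u|_1\le Ct^{-4/5}$ and $|v^3|_1\le Ct$. So $(v_0,R_0,0)$ is a relaxed trajectory.

Iterating Lemma \ref{stage} with $\eps=4^{-n}$ gives relaxed trajectories $(v_n,R_n,f_n)$ with $[R_n]\le4^{-n}$. The sequence $v_n$ converges in $Z$ to some $u$, and $\int_0^tf_n$ converges uniformly to some $a$. Passing to the limit in \eqref{relax} gives \eqref{weak}, the final condition and the $N$ integral conditions.

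Finally, let $u_n\in Z$ solve \eqref{K} with the continuous control $f_n$. Then $y=u_n-v_n$ solves $\LL y=\frac12(R_n-2v_ny-y^2)_x$ with $y(0)=0$. Hence
\[
\|y(t)\|_{1/4}^2\le C[R_n]^2+C\int_0^t\big(1+\|y\|_{1/4}^2\big)\|y\|_{1/4}^2,
\]
with $C$ independent of $n$. Gronwall's lemma and a continuity argument give $u_n-v_n\to0$ in $Z$.
\end{proof}

\subsection{The quadratic condition}

\begin{proof}[Proof of Theorem \ref{main3}]
We add to $v$ solutions of $\LL W=fg$ with $W(0)=0$ until $|v|=\sqrt\rho$. At that point \eqref{sub} becomes \eqref{K}. In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2_{1/4}$.

\smallskip\noindent\textbf{Step 1. Exact linear waves.}
Let $r\in C_c^\infty(\R^+)$, and let $\chi\in C^\infty([0,T])$ vanish on $[0,\tau]$. With $U,\kappa$ as in \eqref{wave}, put
\[
W=\re\big(e^{i\Omega t}(\chi U-\chi'\RR_\Omega U+\chi''\RR_\Omega^2U)\big)+z,
\]
where $\LL z=-\re(\chi'''e^{i\Omega t}\RR_\Omega^2U)$ and $z(0)=0$. Then $W=0$ on $[0,\tau]$, and $\LL W=fg$ with $f=\re(\kappa\chi e^{i\Omega t})$. By \eqref{res1}, the source for $z$ and its time derivative are $O(k^{-3})$ in $L^2_{1/2}$. Lemma \ref{lin}, applied to $z$ and $z_t$, gives $z\to0$ in $H^1(0,T;V_{1/2})$. So $W$ is continuous and, uniformly in $t$,
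\begin{equation}\label{linwave}
|W-\chi r\cos(kx+\Omega t)|_{1/2}\to0,\qquad \int_0^tf\to0 .
\end{equation}

\smallskip\noindent\textbf{Step 2. The iteration.}
Let $v_0=v$, and let $\eps_n>0$ be summable. Suppose that $v_n\in Z$ is continuous for $t>0$, satisfies \eqref{gap}, and solves \eqref{sub} with a continuous control $f^n$. Put $d=\sqrt\rho-|v_n|$. Since $d(0)=0$, we can choose $\tau\in(0,T/2)$ with $\|d(t)\|^2\le\eps_n$ on $[0,2\tau]$.

For each $t\ge\tau$ there is $r\in C_c^\infty(\R^+)$ with $0\le r<d(t)/3$ and $\|r\|>\|d(t)\|/4$. Both inequalities persist for nearby times. By compactness we find finitely many pairs $(\chi_j,r_j)$ with the following properties:
\begin{itemize}
\item the two inequalities hold for $r_j$ at all times in the support of $\chi_j$;
\item $0\le\chi_j\le1$, $\chi_j=0$ on $[0,\tau]$, and at most two $\chi_j$ are nonzero at any time;
\item $\sum_j\chi_j^2=1$ on $[2\tau,T]$.
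\end{itemize}
Let $W$ be the sum of the corresponding waves. Put $v_{n+1}=v_n+W$, and let $f^{n+1}$ be its control. Choose the wave numbers successively, each one large enough. By \eqref{gap}, \eqref{linwave} and the Riemann--Lebesgue lemma, we obtain for all $t$
\begin{gather*}
|W|\le\tfrac56d,\qquad \|W\|^2\ge\tfrac1{32}\|d\|^2-\eps_n,\\
\max_{l\le n}|\langle W,v_l\rangle|\le\eps_n,\qquad \Big|\int_0^t(f^{n+1}-f^n)\Big|\le\eps_n .
\end{gather*}
The first bound shows that $v_{n+1}$ satisfies \eqref{gap}.

\smallskip\noindent\textbf{Step 3. Convergence.}
Let $K=\|\sqrt\rho\|_Z$ and $\mathsf D_n(t)=\|\sqrt\rho\|^2-\|v_n\|^2\in[0,K^2]$. Since $\mathsf D_n\le2K\|d\|$,
\[
\mathsf D_{n+1}\le\mathsf D_n-\frac{\mathsf D_n^2}{128K^2}+3\eps_n .
\]
The right side is increasing in $\mathsf D_n\in[0,K^2]$, so $\sup_t\mathsf D_n$ obeys the same inequality. Hence $\sup_t\mathsf D_n\to0$. For $l>n$,
\[
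\|v_l-v_n\|^2=\|v_l\|^2-\|v_n\|^2-2\langle v_n,v_l-v_n\rangle\le\mathsf D_n+2\sum_{j\ge n}\eps_j .
\]
Thus $v_n\to u$ in $Z$, and $\int_0^tf^n\to a$ uniformly. For every $t$ we have $|u|\le\sqrt\rho$ and $\|u\|=\|\sqrt\rho\|$. So $u^2=\rho$, and $u$ solves \eqref{K} with the control $a'$.

We also have $|a(t)-\int_0^tf^0|\le\sum\eps_n$, which can be made as small as we wish. But $a'\ne f^0$, since otherwise $u=v$ by Lemma \ref{lin}, contrary to \eqref{gap}. So there are infinitely many controls.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Put
\[
\ell=\Big(\varphi-\int\bar u^2w\Big)\Big/\int Gw,\qquad \rho=\bar u^2+\ell G,\qquad f^0=-\ell/2.
\]
Then $\sqrt\rho\in Z$, $\int\rho w=\varphi$, and $v=\bar u$ solves \eqref{sub}. Since $\sqrt\rho-|v|=\ell G/(\sqrt\rho+|\bar u|)$, condition \eqref{gap} follows from (P) and Lemma \ref{wp}.

(b) Take $f^0=0$. Since $\rho(0)=0$, the function $v_t$ solves $\LL v_t=-\frac12\rho_{tx}$ with zero initial datum. Lemma \ref{lin} gives $\|v_t\|_{L^2(0,T;V_{1/2})}\le C\eps$. So $v$ is continuous and $|v|\le C\eps t^{1/2}e^{-x/2}$. This is at most $\frac12\sqrt\rho$ for small $\eps$.
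\end{proof}

\subsection{Obstructions}

\begin{proof}[Proof of Proposition \ref{obs}]
(i) Let $\theta\in C_c^\infty(0,1)$ have $L^2$ norm one, and put $\omega_n=n^{-1/2}\theta((x-x_n)/n)$. Choose $x_n$ so large that the supports are disjoint and $|\int g\omega_n|+|\int u_0\omega_n|\le1/n$. We have $\|L\omega_n\|_{L^2}+\|\omega_n'\|_{L^\infty}\le C/n$. By \eqref{weak}, every solution satisfies $\int u(T)\omega_n=O(1/n)$. So $u_T=\eps\sum n^{-2/3}\omega_n$, which belongs to every $H^s_0$, is not reached for any $\eps>0$.

For the other two parts, consider the functions
\[
\phi(x)=\int_0^{\min(x,X)}\sigma(y)\,y^{10}(X-y)^{10}\,dy,
\]
where $\sigma$ is smooth and positive on $[0,X]$ and $\phi(X)=1$. The number $\int g\phi=\int G\phi'$ can be made arbitrarily close to any value of $G$ on $[0,X]$. Let $\phi(t,x)$ be a convex combination of two such functions, with coefficients smooth in $t$. Then $\LL\phi$ is supported in $[0,X]$, and $(\LL\phi)^2\le C\phi_x$ there. Hence
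\[
\int\big(u\LL\phi+\tfrac12u^2\phi_x\big)\ge-C,
\]
with $C$ independent of $u$. By truncation, $\phi$ is an admissible test function for $u\in Z$. So $u(T)=0$ implies
\begin{equation}\label{cap}
\int u_0\phi(0)\le CT-\int_0^Tf(t)\Big(\int g\phi(t)\Big)dt .
\end{equation}
It suffices to choose $\phi$, independently of $u_0$ and $f$, so that the last term vanishes. A large positive $u_0\in C_c^\infty(\R^+)$ then violates \eqref{cap}.

(ii) Since $G$ takes both signs, we can take $\phi$ independent of $t$ with $\int g\phi=0$. The control then does not appear in \eqref{weak} at all.

(iii) Since $G>0$ and $G\to0$ at infinity, we can arrange that $\int g\phi(t)=ce^{-p(1)t}$ on $[0,T]$, by taking $c>0$ small and then $X$ large. It remains to show that $u(T)=0$ forces $\int_0^Tfe^{-p(1)t}dt=0$.

By Lemma \ref{wp}, $u\in C([0,T];L^2_b)$ for every $b<1$. Let $\chi(x)$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Test the equation with $\phi_\mu=e^{-p(\mu)t}\chi e^{\mu x}$, where $1/2<\mu<1$. The function $\LL\phi_\mu$ vanishes for $x\ge2$, and $\int u^2\partial_x\phi_\mu\le C\|u\|_{1/2}^2$. Therefore
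\[
\Big|\int_0^Tfe^{-p(\mu)t}dt\Big|\int G\,(\chi e^{\mu x})'\,dx\le C,
\]
uniformly in $\mu$. By (P), the second factor tends to infinity as $\mu\to1$. This gives the claim.
\end{proof}

\section{Further comments}\label{S5}

\subsection{Comments about the main results}
\begin{itemize}
\item The hypothesis $\int g\omega_i=0$ in Theorem \ref{main2} cannot be dropped. Suppose that $\int g\omega\ne0$, and that $u,\tilde u\in Z$ have the same initial datum and the same output $\int u\omega$. By \eqref{weak}, the difference of their controls is a continuous function bounded by $C\|u(t)-\tilde u(t)\|_0$. Lemma \ref{lin} and Gronwall's lemma give $u=\tilde u$. So one condition of the type studied in \cite{CSG} leaves no freedom at all.
\item An inequality like \eqref{gap} is natural in Theorem \ref{main3}. If $u^2=\rho$, then $v=u$ solves \eqref{sub} with a generalized control, and $|v|\le\sqrt\rho$. The theorem asks for a strict and continuous version of this necessary condition.
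\item The exponent $s_0$ given by the proof of Theorem \ref{main1} is enormous, and we have not tried to reduce it. The profile in that theorem depends on $T$.
\item Condition (R) fails when $g'\in E_1$, because then $\I(ge^{-ikx})=O(1/k)$ in $E_1$. Theorems \ref{main2} and \ref{main3} say nothing about such profiles. We also make no claim for the whole line or the left half-line.
\end{itemize}

\subsection{Open questions}
The constructions above use the roughness of the profile in an essential way. The exact tracking results also use the roughness of the control. This leaves two questions.

\medskip\noindent\textbf{Question 1:} \textit{Does Theorem \ref{main1} hold for some profile in the Schwartz class?}

\medskip\noindent\textbf{Question 2:} \textit{Can an integrable control enforce two prescribed integral conditions, if the outputs are small, smooth and compatible to infinite order?}

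\end{document}
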